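\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\head}[1]{\par\vspace{2mm}\noindent{\bf #1}}
\newcommand{\prf}[1]{\par\vspace{2mm}\noindent{\it #1}}

\begin{document}

\title{Near-Maximality of Quantum Channels among General Probabilistic
Theories\\ for Bounded-Error Interactive Simulation with Independent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A system of a general probabilistic theory has dimension $n$ if its states are
specified by $n$ real parameters. We bound, in terms of $n$ alone, the classical
communication needed to simulate its preparation, transmission and measurement,
for arbitrary finite sets of states and measurements. Suppose that the state and
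the measurement are drawn independently from known distributions, that
communication is two-way, and that a fixed small average error is tolerated.
Then $O(\sqrt n\log^{5/2}n)$ bits suffice in every theory, and quantum theory
needs $\Omega(\sqrt n)$ bits. In this setting, no theory is harder to simulate
than quantum theory of the same dimension, apart from a polylogarithmic factor.
If the error must be small for every input, we obtain the weaker bound
$n^{2/3}\,{\rm polylog}\,n$. For exact one-way simulation, we show that the
largest asymptotic communication complexity lies between $n$ and $3n$ bits.
\end{abstract}

\maketitle

A quantum system can stand in for a classical message that is exponentially
longer than its number of qubits~\cite{buhrman}. It is natural to ask whether a
different physical theory could do better. General probabilistic
theories~\cite{hardy,barrett} make this question precise. The size of a system
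is its dimension $n$, the number of real parameters of a normalized state, so
that $n=d^2-1$ for a quantum system with $d$ levels. The power of a channel
carrying the system is the classical communication needed to simulate it.
Montina, Pfaffhauser and Wolf expressed the asymptotic cost of exact one-way
simulation as a minimal channel capacity, in any such theory~\cite{mpw}. Their
formula treats one channel at a time. It does not say how large the cost can be
in dimension $n$, or where quantum theory stands among the alternatives.

The quantum case is now fairly well understood. For $d\ge4$, no exact simulation
has messages of bounded length~\cite{gois}, but Castellano, Sekatski and Brunner
found an exact one-way simulation with $O(d\log d)$ bits on average~\cite{csb}.
Their method also gives a finite cost in every finite-dimensional theory.
Montanaro proved that $\Omega(d)$ bits are needed even with two-way
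communication and a small constant error~\cite{montanaro}. The quantum cost is
therefore about $\sqrt n$. Other theories can look much more
powerful~\cite{fiorini,hypercube}. For example, a hypercube of dimension $n$
costs $n$ bits if communication is one-way. For two-way communication, the
general bounds known to us come from discretizing the state and are at least
linear in $n$.

In this paper, we prove that interaction brings every theory down to the quantum
scale. If the state and the measurement are chosen independently and a small
average error is allowed, about $\sqrt n$ bits always suffice (Theorem~1).
Quantum theory needs that many bits under the same assumptions (Theorem~2). We
also give a sublinear bound that holds for every input (Theorem~3), and we
determine the largest cost of exact one-way simulation within a factor of three
(Theorem~4).

The closest precedent of Theorem~1 is Lovett's theorem that a Boolean matrix of
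rank $r$ has communication complexity $O(\sqrt r\log r)$~\cite{lovett}, later
improved to $O(\sqrt r)$~\cite{sudakov}. Those proofs find a large constant
submatrix and then use an argument of Nisan and Wigderson~\cite{nw}, by which
one of the two parties can lower the rank. A table of probabilities need not
have any large constant submatrix. We keep the alternative between the two
parties, but replace the constant submatrix by the minimizer of a free energy,
and the rank by a trace norm. A Fourier norm plays a similar role for parity
decision trees in Ref.~\cite{tsang}.

The simulated scenario is that of Ref.~\cite{mpw}. Alice prepares a state
labelled by $s$ and sends it through a channel. Bob performs a measurement
labelled by $m$ and gets the outcome $w$ with probability $P(w|s,m)$. All labels
range over finite sets, and the table $P$ is called a game $\bf G$. None of our
bounds depends on the sizes of these sets.

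\head{Definition.} Identify each $s$ with the vector of all the probabilities
$P(w|s,m)$, and let $K$ be the convex hull of these vectors. The {\it dimension}
$n$ of $\bf G$ is the dimension of $K$. An {\it effect} is an affine function
that is nonnegative on $K$.
\vspace{2mm}

A measurement is a list of effects $e_w(s)=P(w|s,m)$ with sum $1$. If the input
or the output of the channel is a system of dimension $n$, in any theory, then
the game has dimension at most $n$. We assume $n\ge1$ and set $r=n+1$, the
dimension of the space of affine functions on $K$.

In an interactive simulation, Alice knows $s$ and Bob knows $m$. They share
random variables and exchange bits in both directions. Finally, Bob outputs $w$
with some probability $Q(w|s,m)$. The error on the input $(s,m)$ is
\be
\frac12\sum_w\left|Q(w|s,m)-P(w|s,m)\right|,
\ee
and the cost is the largest number of bits exchanged in a run. Given
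distributions $\mu(s)$ and $\pi(m)$, we denote by
${\cal C}_\epsilon({\bf G};\mu,\pi)$ the least cost of a simulation whose error,
averaged over $\mu(s)\pi(m)$, is at most $\epsilon$. The protocol may depend on
$\mu$ and $\pi$. We write ${\cal C}_\epsilon({\bf G})$ for the least cost when
the error is at most $\epsilon$ on every input. Throughout, $0<\epsilon<1$,
$z_+=\max(z,0)$, and the constants in $O(\cdot)$ are absolute.

It is enough to simulate measurements with at most $r$ outcomes~\cite{fiorini}.
Indeed, after the vanishing effects are dropped, the weights $c_w\ge0$ with
$\sum_wc_we_w=1$ form a polytope containing $(1,\dots,1)$, and its vertices have
at most $r$ nonzero entries. Bob can therefore replace his measurement by a
random one with at most $r$ outcomes. This preserves the independence of the
inputs. He places the outcomes at the leaves of a binary tree of depth
$\ell=\lceil\log_2r\rceil$, padded with vanishing effects. For a node $v$, let
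$e_v$ be the sum of the effects below it, and let $v0$ and $v1$ be its children.

Both of our interactive simulations have the following form.

\head{Descent protocol.} Bob starts at the root. At an inner node $v$, the
parties run a subroutine, with fresh randomness, that gives Bob estimates
$\hat e_{v0},\hat e_{v1}\ge0$ of $e_{v0}(s),e_{v1}(s)$. He moves to $v0$ with
probability $\hat p=\hat e_{v0}/(\hat e_{v0}+\hat e_{v1})$, and otherwise to
$v1$. If both estimates vanish, he takes $\hat p=1/2$. He outputs the leaf that
he reaches.
\vspace{2mm}

The {\it ideal descent} runs the same subroutines, but moves with the true
probability $p=e_{v0}(s)/e_v(s)$. It visits $v$ with probability $e_v(s)$, so
its output has the exact distribution.

\head{Lemma 1.} For each input, the descent protocol and the ideal descent can
be coupled so that they differ with probability at most
\be\label{descent}
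\sum_{v:\,e_v(s)>0}\ \sum_{c=0,1}\E\left|\hat e_{vc}-e_{vc}(s)\right|,
\ee
where $v$ runs over inner nodes.

\prf{Proof.} As long as the two descents agree, use the same run of the
subroutine and the same uniform random number for the next move. They first
separate at $v$ with probability at most $e_v\E|\hat p-p|$. Since
$\hat p\,\hat e_{v1}=(1-\hat p)\hat e_{v0}$, we have
$$
e_v(\hat p-p)=\hat p\,(e_{v1}-\hat e_{v1})-(1-\hat p)(e_{v0}-\hat e_{v0}).
$$
Summing over $v$ gives the bound. $\square$
\vspace{2mm}

The task is now to estimate an entry of a table $T(s,y)$, where Alice holds $s$
and Bob holds $y$. A distribution in place of an argument denotes an average,
as in $T(s,\nu)=\sum_y\nu(y)T(s,y)$. Given $\mu$ and $\nu$, we define the
centered table
\be\label{centered}
T^\circ(s,y)=T(s,y)-T(s,\nu)-T(\mu,y)+T(\mu,\nu).
\ee
Each of the last three terms can be computed by one party alone, so the
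difficulty lies in $T^\circ$. Let
$\sigma_1(\mu,\nu)\ge\sigma_2(\mu,\nu)\ge\dots$ be the singular values of the
matrix $\sqrt{\mu(s)\nu(y)}\,T^\circ(s,y)$. Its rank is at most that of $T$, and
$\sum_i\sigma_i^2$ is the mean square of $T^\circ$. Our measure of progress is
the trace norm
\be
\tau(\mu,\nu)=\sum_i\sigma_i(\mu,\nu).
\ee
The next lemma shows how the positivity of probabilities enters. It allows all
the singular values to be made small by a controlled change of the two
distributions.

\head{Lemma 2.} Let $T\ge0$, $T(\mu,\nu)\le t$ and $\lambda>0$. There are
probability distributions $\alpha\le e^{t/\lambda}\mu$ and
$\beta\le e^{t/\lambda}\nu$ such that $\sigma_1(\alpha,\beta)\le\lambda$.

\prf{Proof.} Let $(\alpha,\beta)$ minimize the free energy
\be
T(\alpha,\beta)+\lambda D(\alpha\|\mu)+\lambda D(\beta\|\nu),
\ee
where $D$ is the relative entropy in nats. The minimum exists by compactness and
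is at most $t$. The Gibbs variational principle gives
$\alpha(s)=\mu(s)e^{-T(s,\beta)/\lambda}/Z$, with
$$
-\lambda\ln Z=T(\alpha,\beta)+\lambda D(\alpha\|\mu)\le t.
$$
As $T\ge0$, it follows that $\alpha\le e^{t/\lambda}\mu$. The same argument
applies to $\beta$.

Now let $f(s)$ and $g(y)$ have mean $0$ and variance $1$ under $\alpha$ and
$\beta$. Replace $\alpha$ by $(1+\theta f)\alpha$ and $\beta$ by
$(1-\theta g)\beta$. The coefficient of $\theta^2$ in the free energy is
$$
\lambda-\sum_{s,y}\alpha(s)\beta(y)f(s)T(s,y)g(y),
$$
and it is nonnegative at a minimum. Since $f$ and $g$ are arbitrary,
$\sigma_1(\alpha,\beta)\le\lambda$. $\square$
\vspace{2mm}

Any decomposition $\mu=\sum_jp_j\alpha_j$ into probability distributions defines
a message: Alice sends $j$ with probability $p_j\alpha_j(s)/\mu(s)$. Given $j$,
the inputs are still independent, with distributions $\alpha_j$ and $\nu$. Bob's
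messages are described in the same way. Lemma~2 produces only one favourable
pair of distributions, whose weight may be tiny. The next lemma turns it into
progress on average.

\head{Lemma 3.} (a) For any real table, no message increases the expectation of
$\tau$. (b) Let $T\ge0$ and $T(\mu,\nu)\le t$ with $t>0$, and let $k\ge1$ be an
integer. One of the parties has a message of $8k$ bits that lowers the
expectation of $\tau$ by at least $\Delta/16$, where
\be
\Delta=\sum_i\left[\sigma_i(\mu,\nu)-2t/k\right]_+ .
\ee

\prf{Proof.} Write $\sigma_i$ and $\tau$ for the values at $(\mu,\nu)$. The case
$\tau=0$ is trivial. Otherwise, let $\Sigma$ be the diagonal matrix of the
nonzero $\sigma_i$. On the supports of $\mu$ and $\nu$, the singular value
decomposition gives $T^\circ(s,y)=a_s\cdot b_y$, where the vectors $a_s$ and
$b_y$ both have mean $0$ and covariance $\Sigma$.

Let $\alpha$ and $\beta$ be any distributions on these supports, and let $A$ and
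$B$ be the covariances of $a_s$ and $b_y$ under them. Centering removes every
function of $s$ alone or $y$ alone. Hence the nonzero $\sigma_i(\alpha,\beta)$
are the nonzero singular values of $A^{1/2}B^{1/2}$. Define
\be
\delta_A(\alpha)=\frac12\Big[\tau+\sum_s\alpha(s)|a_s|^2\Big]-\tau(\alpha,\nu),
\ee
and define $\delta_B(\beta)$ symmetrically. For every decomposition of $\mu$,
\be\label{drop}
\tau-\sum_jp_j\tau(\alpha_j,\nu)=\sum_jp_j\delta_A(\alpha_j).
\ee
By the polar decomposition, there is an orthogonal matrix $O$ such that
$U=A^{1/2}O$ satisfies $\tr(\Sigma^{1/2}U)=\tau(\alpha,\nu)$. In the Frobenius
norm,
\be\label{bures}
\|U-\Sigma^{1/2}\|^2=\tr A+\tau-2\tau(\alpha,\nu)\le2\delta_A(\alpha).
\ee
Likewise, some $V=B^{1/2}O'$ satisfies $\|V-\Sigma^{1/2}\|^2\le2\delta_B(\beta)$.
Thus $\delta_A$ and $\delta_B$ are nonnegative, and Eq.~(\ref{drop}) proves~(a).

Set $\lambda=t/k$ and suppose that $\sigma_1(\alpha,\beta)\le\lambda$. Then
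$U^{\sf T}V$ has operator norm at most $\lambda$. Let $u$, $v$ and $z$ be the
$i$-th columns of $U$, $V$ and $\Sigma^{1/2}$. We have $u\cdot v\le\lambda$, and
so
\begin{align*}
|u-z|^2+|v-z|^2&=|u+v-z|^2+|z|^2-2u\cdot v\\
&\ge\sigma_i-2\lambda .
\end{align*}
Summing over the indices with $\sigma_i>2\lambda$ and using Eq.~(\ref{bures}),
we obtain
\be\label{alternative}
\delta_A(\alpha)+\delta_B(\beta)\ge\Delta/2 .
\ee

Let $H=2e^{4k}$. Call $\alpha$ {\it useful} if $\alpha\le H\mu$ and
$\delta_A(\alpha)\ge\Delta/4$, and similarly for $\beta$. Take a set of inputs
of Alice and a set of inputs of Bob, each of probability at least $1/2$.
Conditioned on these sets, $T$ has mean at most $4t$. By Lemma~2 and
Eq.~(\ref{alternative}), one of the two sets supports a useful distribution.
Consequently, for at least one party, say Alice, {\it every} set of probability
at least $1/2$ supports a useful distribution.

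We now decompose $\mu$ greedily, starting from the remainder $\rho=\mu$. While
the set $\{s:\rho(s)\ge\mu(s)/2\}$ has $\mu$-probability at least $1/2$, choose
a useful $\alpha$ supported on it and subtract $\alpha/(2H)$ from $\rho$. The
remainder stays nonnegative, so there are at most $2H$ steps. When the process
stops, a total weight of at least $1/4$ has been removed. Together with the
normalized remainder, this is a decomposition with at most $2H+1\le2^{8k}$
terms. By Eq.~(\ref{drop}), it lowers the expected trace norm by at least
$\Delta/16$. $\square$
\vspace{2mm}

Our main result follows by repeating these messages.

\head{Theorem 1.} For every game $\bf G$ of dimension $n$ and all distributions
$\mu$ and $\pi$ of the independent inputs,
\be
{\cal C}_\epsilon({\bf G};\mu,\pi)=
O\!\left(\epsilon^{-2}\sqrt n\,\log^{5/2}(n+1)\right).
\ee
If all the measurements have two outcomes, the exponent $5/2$ can be replaced
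by $1/2$.
\vspace{2mm}

The proof is in the appendix. To see where the square root comes from, consider
a nonnegative table of mean $1$ with $n$ equal singular values $\sigma$. If
$\sigma\ll1/\sqrt n$, the centered table is negligible, and Bob can estimate the
entry from Eq.~(\ref{centered}). Otherwise, Lemma~3 with $k\simeq4/\sigma$
removes a constant fraction of the trace norm at a cost of $O(\sqrt n)$ bits.
The full proof also deals with unequal singular values, and with the fact that
Bob's node becomes correlated with $s$ during the descent.

Quantum theory nearly saturates this bound. Let $d$ be a power of two, and let
${\cal H}\subset\{\pm1\}^d$ consist of the rows of a Hadamard matrix and their
negatives. In the game ${\bf G}_d$, the inputs are $s,m\in\{\pm1\}^d$. Alice
sends the state
\be
|\psi_s\rangle=\frac1{\sqrt{17}}\Big(4|0\rangle+
\frac1{\sqrt d}\sum_{i=1}^ds_i|i\rangle\Big)
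\ee
through a noiseless channel. Bob's outcomes are the $2d$ strings $w\in{\cal H}$,
with effects $|\phi_{w,m}\rangle\langle\phi_{w,m}|$, where
\be
|\phi_{w,m}\rangle=\frac1{\sqrt{2d}}\Big(|0\rangle+
\sum_{i=1}^dm_iw_i|i\rangle\Big).
\ee
These effects sum to the identity, because $\sum_ww_i=0$ and
$\sum_ww_iw_j=2d\,\delta_{ij}$.

\head{Theorem 2.} There are constants $\epsilon_0,c_0>0$ such that, for uniform
$\mu$ and $\pi$ and every sufficiently large power of two $d$,
\be
{\cal C}_{\epsilon_0}({\bf G}_d;\mu,\pi)\ge c_0\,d .
\ee

This is a variant of Montanaro's lower bound for distributed Fourier
sampling~\cite{montanaro}. We include a proof in the appendix because we need
the bound for the average error under independent inputs. Like Montanaro's
proof, it rests on an inequality of Chakrabarti and Regev~\cite{cr}.

The dimension of ${\bf G}_d$ is less than $(d+1)^2$. Hence, for every fixed
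$\epsilon\le\epsilon_0$ and large $n$, the largest value of
${\cal C}_\epsilon({\bf G};\mu,\pi)$ over all theories of dimension at most $n$
exceeds the largest quantum value by a factor of at most $O(\log^{5/2}n)$.

For arbitrary inputs we do not reach the square root, but interaction still
saves a power of $n$ in every theory.

\head{Theorem 3 (Worst-case version of Theorem~1).} There is an absolute
constant $a$ such that, for every game $\bf G$ of dimension $n$,
\be
{\cal C}_\epsilon({\bf G})=O\!\left((n/\epsilon)^{2/3}\log^a(n+1)\right).
\ee

The proof combines the descent protocol with a mean-width estimate of Bizeul and
Klartag~\cite{bk}, which is not used elsewhere in the paper. The theorem also
applies to Boolean functions. Suppose that the matrix of a function is within
$1/3$, entry by entry, of a matrix of rank $R$ with entries in $[0,1]$. The
latter defines a two-outcome game of dimension at most $R$. Simulating it with
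$\epsilon=1/12$ and taking a majority vote computes the function with
$R^{2/3}\,{\rm polylog}\,R$ bits. The best earlier classical bound in terms of
$R$ alone that we know of is $O(R)$~\cite{gal}.

We finally return to exact one-way simulation. Let ${\cal V}({\bf G})$ be the
set of classical channels from $s$ to an array of outcomes, one for each
measurement, whose marginals are $P(w|s,m)$. Theorem~1 of Ref.~\cite{mpw} states
that the asymptotic communication complexity ${\cal C}^{asym}_{min}({\bf G})$ is
the least capacity in ${\cal V}({\bf G})$.

\head{Theorem 4 (Exact one-way simulation).} Every game of dimension $n$
satisfies ${\cal C}^{asym}_{min}({\bf G})\le3n$. There is a game of dimension
$n$ with ${\cal C}^{asym}_{min}({\bf G})=n$.
\vspace{2mm}

By Theorem~2 of Ref.~\cite{mpw}, a single exact simulation then costs at most
$3n+O(\log(n+1))$ bits on average. The proof combines the random level of
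precision used in Ref.~\cite{csb} with a version of Gorodzha's fractional
covering bound for convex bodies~\cite{gorodzha}.

The hypercube illustrates the difference between Theorems~1 and~4. Let
$s\in\{0,1\}^n$, $m\in\{1,\dots,n\}$ and $w=s_m$. The only channel in
${\cal V}({\bf G})$ is the identity on $n$ bits, so
${\cal C}^{asym}_{min}({\bf G})=n$. This is almost quadratically larger than the
cost of any quantum system of dimension $n$. However, Bob can send $m$ and Alice
can answer with $s_m$, which takes only $\lceil\log_2n\rceil+1$ bits. The
quantum game ${\bf G}_d$ keeps a cost of order $\sqrt n$ however much the parties
interact. Theorem~1 shows that, for independent inputs and constant error, the
hypercube's loss is unavoidable: interaction removes any polynomial excess over
the quantum cost.

In conclusion, we have bounded the communication power of all probabilistic
theories in terms of their dimension. For interactive simulation with
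independent inputs and small constant error, the largest cost is $\sqrt n$ up to
logarithms, and quantum theory attains it. Equivalently, a theory that forces
$c$ bits of communication in this setting needs nearly $c^2$ parameters. This is
the relation between the number of amplitudes of a state vector and the number
of entries of a density matrix. Our upper bound derives it from the linearity,
positivity and normalization of probabilities alone.

Several questions remain open. We have not determined the exponent of the
largest worst-case interactive cost, which Theorems~2 and~3 place between $1/2$
and $2/3$. We do not know whether the logarithms in Theorem~1 are necessary, or
whether a sublinear bound holds for exact interactive simulation. It is also
open whether the constant $3$ in Theorem~4 can be lowered to $1$, which would
make the hypercube the hardest theory for exact one-way simulation.

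\appendix
\section{Appendix}

\prf{Proof of Theorem 1.} We may assume that $\mu$ and $\pi$ are positive. We
construct the subroutine for a fixed depth of the tree. Bob's input to it is
$y=(m,v)$, where $v$ is an inner node at that depth. Let
$q(y)=\sum_s\mu(s)e_v(s)$. Nodes with $q(y)=0$ are never visited by the ideal
descent; if Bob reaches one, he behaves arbitrarily. For the other nodes, set
\be
\nu(y)=\pi(m)q(y),\qquad T_c(s,y)=\frac{e_{vc}(s)}{q(y)},
\ee
with $c=0,1$, and let $T=T_0+T_1$. Then $\nu$ is a probability distribution. The
three tables are nonnegative and have rank at most $r$. Moreover,
$T(\mu,y)=T(s,\nu)=1$ for all $s$ and $y$. By the Schur test, each of the three
tables, weighted by $\sqrt{\mu(s)\nu(y)}$, has operator norm at most $1$.
Centering does not increase this norm. With $\tau_c$ denoting the trace norm
associated with $T_c$, we therefore have
\be\label{initial}
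\tau_0+\tau_1\le2r,\qquad \sum_{s,y}\mu(s)\nu(y)T(s,y)^2\le r .
\ee

We use two distributions on runs of the subroutine. Under the {\it product law},
with expectation $\E$, the inputs have distribution $\mu(s)\nu(y)$. Under the
{\it weighted law}, with expectation $\tilde\E$, they have distribution
$\mu(s)\nu(y)T(s,y)$. The product law governs the error in Lemma~1. The weighted
law governs the cost, since it is the distribution of $(s,y)$ in the ideal
descent.

\prf{The subroutine.} Fix $0<\eta\le1$. Under the product law, the inputs
conditioned on the messages so far have a product distribution
$\alpha(s)\beta(y)$, which both parties can compute. Let $t=T(\alpha,\beta)$. If
$t=0$, they stop, and Bob's estimates are $0$. Otherwise, let $\sigma_{c,i}$ and
$\tau_c$ refer to $T_c$ and $(\alpha,\beta)$, and define
\be
x=\frac{\tau_0+\tau_1}{t},\qquad
\kappa=\max_{c,\,k}\frac1k\sum_i\Big[\frac{\sigma_{c,i}}{t}-\frac2k\Big]_+ ,
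\ee
where $k$ runs over the positive integers.

If $\kappa>\eta^2$, the parties take a maximizing pair $(c,k)$, send the message
of Lemma~3(b) for $T_c$, and repeat. If $\kappa\le\eta^2$, Alice sends the two
integers $N_c=\lfloor T_c(s,\beta)/\eta\rfloor$ in a prefix-free code of length
$O(\log(2+N_c))$. Bob then sets
\be
\hat T_c=\left[\eta N_c+T_c(\alpha,y)-T_c(\alpha,\beta)\right]_+
\ee
and $\hat e_{vc}=q(y)\hat T_c$.

\prf{Cost of the subroutine.} Consider a step with $\kappa>\eta^2$, and mark the
values after it with a prime. By the two parts of Lemma~3,
$\E(\tau_0'+\tau_1')\le\tau_0+\tau_1-t\kappa k/16$, conditionally on the past. A
message with conditional probability $p$ under the product law has conditional
probability $pt'/t$ under the weighted law. Hence, conditionally on the past,
\be\label{drift}
\tilde\E\,x'\le x-\kappa k/16 .
\ee

Next we bound $\kappa$ from below. One of the two tables has $\tau_c/t\ge x/2$.
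For this table and $k_0=\lceil8r/x\rceil$,
$$
\sum_i\left[\sigma_{c,i}/t-2/k_0\right]_+\ge x/2-2r/k_0\ge x/4 .
$$
If $x\le8r$, then $k_0\le16r/x$; otherwise $k_0=1$. Thus, whenever the loop
continues,
\be
\kappa\ge h(x)\equiv\max\Big\{\eta^2,\
\min\Big(\frac{x^2}{64r},\frac x8\Big)\Big\}.
\ee
The function $h$ is positive, continuous and nondecreasing, so
$g(x)=\int_0^xdu/h(u)$ is nonnegative, increasing and concave. The tangent bound
for $g$ and Eq.~(\ref{drift}) give $\tilde\E\,g(x')\le g(x)-k/16$.

The step costs $8k$ bits, and initially $x\le2r$ by Eq.~(\ref{initial}). Summing
over the steps, we find that the expected cost of the loop under the weighted
law is at most
$$
128\,g(2r)\le\int_0^\infty\frac{128\,du}{\max\{\eta^2,u^2/(64r)\}}
=\frac{2048\sqrt r}{\eta}.
$$
In particular, the loop ends almost surely on every input with $T(s,y)>0$. These
are the only inputs that occur in the ideal descent and in Eq.~(\ref{descent}).
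From here on, runs that do not end contribute $0$ to $\E$.

For the final value of $\beta$, Jensen's inequality and Eq.~(\ref{initial}) give
$$
\tilde\E\,T(s,\beta)=\E\,T(s,\beta)^2\le\E\,T(s,y)^2\le r .
$$
By the concavity of the logarithm, Alice's last message has expected length
$O(\log(r/\eta))$. The whole subroutine therefore costs $O(\sqrt r/\eta)$ bits
on average under the weighted law.

\prf{Error of the subroutine.} If it stops with $t=0$, the estimates are exact.
If it stops with $\kappa\le\eta^2$, the ordering of the singular values gives
$i\,(\sigma_{c,i}/t-2/k)\le\eta^2k$ for all $i$ and $k$. Choosing
$k=\lceil\sqrt i/\eta\rceil\le2\sqrt i/\eta$, we get
\be
\sigma_{c,i}\le\frac{4\eta t}{\sqrt i},\qquad
\sum_{i\le r}\sigma_{c,i}^2\le16\eta^2t^2(1+\ln r).
\ee
By Eq.~(\ref{centered}), $|\hat T_c-T_c|\le\eta+|T_c^\circ|$, where the centering
refers to the final $(\alpha,\beta)$. Given the messages of the loop, the mean
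of $|T_c^\circ|$ is at most $4\eta t\sqrt{1+\ln r}$. The final value of $t$ is a
conditional mean of $T$, so $\E\,t\le1$. It follows that
\be\label{suberror}
\sum_c\E|\hat T_c-T_c|\le10\,\eta\sqrt{1+\ln r}.
\ee

\prf{The full descent.} Since $\nu=\pi q$ and $\hat e_{vc}=q\hat T_c$,
Eq.~(\ref{suberror}) bounds the contribution of one depth to
Eq.~(\ref{descent}), averaged over $\mu(s)\pi(m)$. Choose
$$
\eta=\frac{\epsilon}{20\,\ell\sqrt{1+\ln r}} .
$$
By Lemma~1, the real and the ideal descents differ with probability at most
$\epsilon/2$. The expected cost of the ideal descent is at most some
$b=O(\ell\sqrt r/\eta)$. By Markov's inequality, its cost exceeds $2b/\epsilon$
with probability at most $\epsilon/2$. We interrupt the real protocol if it is
about to exceed $2b/\epsilon$ bits, and Bob then outputs any outcome. The
average error is at most $\epsilon$, and the cost is
$O(\epsilon^{-2}\ell^2\sqrt{r\log r})$. In general $\ell=\lceil\log_2r\rceil$,
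while $\ell=1$ suffices for two outcomes. $\square$

\prf{Proof of Theorem 2.} Let $\xi_p$ be the distribution on pairs
$x,y\in\{\pm1\}^N$ with density $\prod_i(1+px_iy_i)$ relative to the uniform
one. Chakrabarti and Regev proved the following~\cite{cr}. For every $b>0$ there
is $\delta>0$ such that, for all large $N$, $p=b/\sqrt N$ and every rectangle
$R=X\times Y$,
\be
\tfrac12\left[\xi_p(R)+\xi_{-p}(R)\right]\ge\tfrac23\,\xi_0(R)-2^{-\delta N}.
\ee
Take $b=4\sqrt2$ and $N=2d$, so that $p=4/\sqrt d$. We may assume $\delta\le1$.
Given a rectangle $R=X\times Y$ of strings of length $d$, apply the inequality
to $(X\times X)\times(Y\times(-Y))$. Both terms on the left equal
$\xi_p(R)\xi_{-p}(R)$. Hence
\be\label{rectangle}
\xi_0(R)\le\sqrt{3/2}\left[\sqrt{\xi_p(R)\xi_{-p}(R)}+2^{-\delta d}\right].
\ee

Write $\E_0$ and $\E_\pm$ for expectations under $\xi_0$ and $\xi_{\pm p}$ on
strings of length $d$. Let $u=x\cdot y/\sqrt d$ and $f(x,y)=(4+u)^2/17$. Under
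$\xi_{\pm p}$, the variable $u$ has mean $\pm4$ and variance at most $1$. Under
$\xi_0$, it is symmetric, with variance $1$ and fourth moment at most $3$. Thus
\be\label{moments}
\E_0f=1,\quad\E_0f^2\le2,\quad\E_+f\le\tfrac{65}{17},\quad
\E_-f\le\tfrac1{17}.
\ee
The game has $P(w|s,m)=f(s,mw)/(2d)$, where $mw$ is the entrywise product.

Suppose that a simulation has cost $c$ and average error $\epsilon$. On inputs
$x$ and $y$, let Bob draw $w\in{\cal H}$ uniformly. The parties run the
simulation with $s=x$ and $m=yw$, and Bob accepts if its output is $w$. Write
the acceptance probability as $F(x,y)/(2d)$, so that $F(x,y)=\sum_wQ(w|x,yw)$.
For each $w$, the pair $(x,yw)$ is uniform under $\xi_0$. Therefore
\be\label{close}
\E_0|F-f|\le2\epsilon .
\ee

To transfer this estimate to $\xi_{\pm p}$, we suppress large values of $|u|$.
The parties draw $L=\lfloor\delta d/4\rfloor$ independent uniform coordinates,
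and Alice sends the corresponding bits of $x$. Bob computes the sum $Z$ of the
sampled products $x_iy_i$ and rejects if $|Z|>20\sqrt L$. Let $\theta(x,y)$ be
the probability of passing this test. Since $\E_0Z^2\le2L$, we have
$\E_0(1-\theta)\le1/200$. The Cauchy--Schwarz inequality and
Eqs.~(\ref{moments}) and~(\ref{close}) give
\be\label{lowerzero}
\E_0F\theta\ge0.9-2\epsilon .
\ee
By Hoeffding's inequality,
$\theta\le\exp[-\frac12(|u|\sqrt{L/d}-20)_+^2]$. The density of $\xi_{\pm p}$
relative to $\xi_0$ is at most $e^{4|u|}$. For large $d$, the product of these
two bounds is at most a constant $B$ depending only on $\delta$. Hence
\be\label{upperpm}
\E_\pm F\theta\le\E_\pm f+2\epsilon B .
\ee

The combined protocol accepts with probability $F\theta/(2d)$. Once all its
random variables are fixed, its accepted inputs form a disjoint union of at most
$2^{c+L}$ rectangles. Sum Eq.~(\ref{rectangle}) over these rectangles, average
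over the random variables, and apply the Cauchy--Schwarz inequality. The result
is
$$
\E_0F\theta\le\sqrt{3/2}\left[\sqrt{\E_+F\theta\;\E_-F\theta}
+2d\,2^{c+L-\delta d}\right].
$$
Now $\sqrt{3/2}\,\sqrt{65}/17<0.6$. For a sufficiently small constant
$\epsilon=\epsilon_0$, Eqs.~(\ref{moments}), (\ref{lowerzero})
and~(\ref{upperpm}) force $2d\,2^{c+L-\delta d}\ge0.1$. Thus $c\ge\delta d/2$
for large $d$. $\square$

\prf{Proof of Theorem 3.} For a convex body $K\subset\mathbb R^n$ with $0$ in its
interior, let $K^\circ=\{y:x\cdot y\le1\ \forall x\in K\}$. Let
$\gamma(K)=\E\max_{x\in K}g\cdot x$, where $g$ is a standard Gaussian vector. We
use two known results.

(i) Every convex body, symmetric or not, has an affine image $K$ with $0$ in its
interior and
\be
\Gamma\equiv\gamma(K)\gamma(K^\circ)=O\!\left(n\log^{a_0}(n+1)\right),
\ee
where $a_0$ is an absolute constant. This is the estimate of Bizeul and
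Klartag~\cite{bk}, which builds on that of E.~Milman~\cite{milman}.

(ii) For $k\ge1$, the body $K$ is covered by $2^{O(k)}$ Euclidean balls of radius
$\gamma(K)/\sqrt k$ with centers in $K$, and likewise for $K^\circ$. This is
Sudakov's inequality~\cite{pisier}.

Put the state space in the position~(i). Every nonzero effect can be written as
$e(x)=e(0)(1-x\cdot y)$ with $e(0)>0$ and $y\in K^\circ$. We estimate
$x\cdot y$, where $x$ is Alice's state. Fix $0<\eta\le1$ and let
$k=\lceil(\Gamma/\eta)^{2/3}\rceil$. Let $R_A=\gamma(K)/\sqrt k$ and
$R_B=\gamma(K^\circ)/\sqrt k$. With $O(k)$ bits, the parties exchange centers
$x_0\in K$ and $y_0\in K^\circ$ such that $x_1=x-x_0$ and $y_1=y-y_0$ satisfy
$|x_1|\le R_A$ and $|y_1|\le R_B$. Then
\be
x\cdot y=x\cdot y_0+x_0\cdot y_1+x_1\cdot y_1 .
\ee
Bob knows the second term. Since $\gamma(K)\ge\E(g\cdot x)_+=|x|/\sqrt{2\pi}$,
and similarly for $y_0$, the first term has modulus at most $2\pi\Gamma$. Alice
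sends it to within $\eta$, using $O(k)$ bits.

For the third term, the parties draw a shared Gaussian vector $g$. Alice sends a
random sign with mean $(|x_1|/R_A)\,{\rm sgn}(g\cdot x_1)$, and Bob multiplies
it by $\sqrt{\pi/2}\,R_A\,g\cdot y_1$. The product has mean $x_1\cdot y_1$ and
second moment at most $(\pi/2)R_A^2R_B^2$. The average of $k$ independent
repetitions has mean absolute error at most
$\sqrt{\pi/2}\,\Gamma/k^{3/2}\le2\eta$.

After replacing a negative estimate by $0$, Bob has $\hat e\ge0$ with
$\E|\hat e-e(x)|\le3\eta\,e(0)$. In the descent protocol, the parties do this
for both children of the current node. For a vanishing effect, Bob uses $y=0$
and gets $\hat e=0$. The numbers $e_v(0)$ at each depth sum to $1$, so Lemma~1
bounds the error on every input by $3\eta\ell$. With $\eta=\epsilon/(3\ell)$,
the cost $O(k\ell)$ has the stated form. $\square$

\prf{Proof of Theorem 4.} The hypercube gives the second statement. For the
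first, identify the affine hull of $K$ with $\mathbb R^n$ and let $L=K/3$.

We begin with the covering bound (cf.~Ref.~\cite{gorodzha}). Let $\mu$ be a
distribution on a finite set $X\subset K$, and define $F_\pm(z)=\mu(z\pm L)$.
Both functions have integral $\vol L$. They also have the same square integral,
because the reflection $z\mapsto x+x'-z$ maps $(x-L)\cap(x'-L)$ onto
$(x+L)\cap(x'+L)$. The function $F_-$ vanishes outside $K+L$, whose volume is
$4^n\vol L$. By the Cauchy--Schwarz inequality,
\be
\max_zF_+(z)\ge\frac{\int F_+^2}{\vol L}=\frac{\int F_-^2}{\vol L}\ge4^{-n}.
\ee
This holds for every $\mu$, and the translates of $L$ cut out only finitely many
subsets of $X$. By the minimax theorem, there is a finitely supported
distribution $\omega(z)$ under which each $x\in X$ lies in $z+L$ with
probability at least $4^{-n}$.

Alice now builds a sequence, starting from $x_0=s$. Let $X_{j-1}\subset K$ be
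the finite set of all possible values of $x_{j-1}$, over all inputs, and let
$\omega_j$ be the associated distribution. She draws $z_j$ from $\omega_j$
conditioned on $x_{j-1}\in z_j+L$, and sets $x_j=3(x_{j-1}-z_j)\in K$. Thus
\be\label{expansion}
s=c_j+3^{-j}x_j,\qquad c_j=\sum_{i=1}^j3^{1-i}z_i .
\ee
Independently, she draws $J\ge1$ with $\Pr(J=j)=2\cdot3^{-j}$, and she sends
$(J,z_1,\dots,z_J)$. Compare this message with one in which $J$ has the same law
and the $z_j$ are drawn independently from the $\omega_j$. For every $s$, the
likelihood ratio is at most $4^{nJ}$, so the relative entropy is at most
$2n\,\E J=3n$ bits. The capacity of the channel from $s$ to the message is
therefore at most $3n$.

Given a measurement $\{e_w\}$, Bob computes
$b_j(w)=e_w(c_j)-3^{-j}e_w(0)$ for $j\le J$. By Eq.~(\ref{expansion}),
$b_j(w)=e_w(s)-3^{-j}e_w(x_j)$. Hence
\be
b_j(w)\le e_w(s),\qquad\sum_wb_j(w)=1-3^{-j}.
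\ee
Let $q_0=0$. Define $q_j$ as the point of total weight $1-3^{-j}$ on the segment
from $q_{j-1}$ to the entrywise maximum of $q_{j-1}$ and $b_j$. This point
exists and depends only on $z_1,\dots,z_j$ and the measurement. By induction,
$q_{j-1}(w)\le q_j(w)\le e_w(s)$. As the total weight tends to $1$, we have
$q_j(w)\to e_w(s)$ along every sequence that Alice can generate.

Bob outputs $w$ with probability $[q_J(w)-q_{J-1}(w)]/(2\cdot3^{-J})$. The
average over $J$ telescopes to $e_w(s)$, so the simulation is exact. Generating
an outcome in this way for every measurement gives a channel in
${\cal V}({\bf G})$. By the data-processing inequality, its capacity is at most
$3n$. $\square$

\end{document}
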